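# The size-independent synchronization margin of nonlinear networks with uncertain links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much instability a large network can synchronize when its agents need not admit a quadratic Lyapunov function. Identical discrete-time agents average their full states with their neighbors and then apply a map that is $(1+\varepsilon)$-Lipschitz in an arbitrary norm on $\mathbb R^n$. The link weights are symmetric, nonnegative and i.i.d. in time, with weighted degrees at most $1/2$. The mean Laplacian has algebraic connectivity at least $g$. We prove a mean square synchronization condition that is independent of the network size and involves only $n$, $g$ and an index of link dispersion. We then construct networks that match it. For bounded dispersion, large $n$ and $n^{-1/60}\le g\le g_0$, with $g_0$ an absolute constant, the largest $\varepsilon$ that guarantees synchronization is
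$$\exp\big(-\Theta(g^{-1/2}\log^2 n)\big).$$
For Euclidean norms the corresponding margin is of order $g$. Hence a size-independent test exists for every norm, but stability of the single-agent representative systems is very far from sufficient.

## I. Introduction

A recurring goal in the study of network systems is to decide synchronization from one agent and a few numbers describing the graph. The master stability function does this for small perturbations [1]. Global conditions for coupled maps were obtained from quadratic Lyapunov functions in [2]. For Lur'e agents with stochastic links, Diwadkar and Vaidya [3] reduced the problem to a Riccati inequality for one representative system. Their condition involves the extreme nonzero eigenvalues of the mean Laplacian and the coefficient of dispersion (CoD) of the links, and it does not involve the number of agents. Conditions of this kind for linear agents are given in [4].

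These global reductions diagonalize the Laplacian, and so they rely on a quadratic certificate. The exact growth rate of a Lur'e system with time-varying slopes is a joint spectral radius, whose certificates are general norms [5]. Aminzare and Sontag [6] obtained continuous-time conditions in non-Euclidean norms for line, complete and star graphs and their Cartesian products, and they left general graphs open. Passing to an equivalent Euclidean norm can cost a factor $\sqrt n$ at every time step. Naor's nonlinear spectral gap inequality [7] loses only logarithmic factors in $n$, but it concerns averaging alone and does not allow a nonlinear map between averaging steps.

In this paper we find the cost of giving up the quadratic certificate, for agents that average their full states over symmetric nonnegative links. For fixed connectivity, the margin is at least $n^{-O(\log n)}$ for every norm and every network size. The exponent grows at most like the inverse square root of the connectivity when the link dispersion is bounded. Both dependences are sharp, up to constants in the exponent, in the range stated in the abstract. To our knowledge, neither bound was known.

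The sufficient condition is proved with an order cone in place of a quadratic form. It uses a trace inequality related to the dimension bound on information storability [8], and it uses accelerated gossip [9] as a device of proof. The matching networks are lamplighter graphs whose lamp updates come from polynomial designs [10]. The idea that small overlaps between neighborhoods force two coupled random walks apart is due to Kumar and Ramesh [11]. The main difficulty here is to realize such a drift with agents whose dimension is only polylogarithmic in the number of nodes.

Section II formulates the problem and states the main results. Section III proves the sufficient condition, and Section IV constructs the networks that fail to synchronize. Section V interprets the margin and Section VI concludes. Several proofs are collected in the Appendix.

## II. Synchronization with Uncertain Links in a General Norm

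Throughout, $c,C,c_1,g_0,n_0$ denote positive absolute constants, and logarithms are natural.

### A. Problem Formulation

Consider $N\ge2$ agents with states $x_i\in\mathbb R^n$ and dynamics
$$x_i(t+1)=f_t\Big(x_i(t)+\sum_{j\ne i}w_{ij}(t)\big(x_j(t)-x_i(t)\big)\Big).\tag{1}$$

**Assumption 1.** The maps $f_t$ are deterministic. For some norm on $\mathbb R^n$, they satisfy $\|f_t(x)-f_t(y)\|\le(1+\varepsilon)\|x-y\|$ for all $x,y,t$.

For a Lur'e agent $f_t(x)=Ax-B\phi(Cx,t)$, this holds whenever the matrices $A-B\Delta C$, with $\Delta$ ranging over a bounded set of incremental slopes of $\phi$, have joint spectral radius below $1+\varepsilon$ [5].

Let $L_t$ be the Laplacian with weights $w_{ij}(t)$. Put $W_t=I-L_t$ and $L=E[L_t]$. Write $L^+$ for the pseudoinverse of $L$, and $\lambda_2,\lambda_N$ for its second smallest and largest eigenvalues.

**Assumption 2.** The matrices $L_t$ are i.i.d., with $w_{ij}=w_{ji}\ge0$ and $\sum_jw_{ij}\le1/2$. For some $0<g\le1$ and $\chi\ge1$,
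$$\lambda_2\ge g,\qquad E[L_tL^+L_t]\le\chi L .$$

Different links may be correlated. We call $\chi$ the dispersion index. It is the statistical condition number used in [9], and it is related to the CoD in Section V. Deterministic links have $\chi=1$.

The matrix $W_t$ is doubly stochastic with diagonal entries at least $1/2$, and $L_t^2\le L_t$. Hence $\chi=1/g$ is always admissible, and
$$E|W_tu|^2\le|u|^2-\langle u,Lu\rangle .\tag{2}$$
Here $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$, and $|\cdot|$ is the associated norm. We write $\Pi$ for the orthogonal projection onto constant vectors.

**Definition 3.** Let $D(x)^2=N^{-2}\sum_{i,j}\|x_i-x_j\|^2$. System (1) is *mean square exponentially synchronizing* if there are $K>0$ and $b<1$ such that $E\,D(x(t))^2\le Kb^tD(x(0))^2$ for all $t$ and $x(0)$.

**Definition 4.** The *margin* $\varepsilon^*(n,g,\chi)$ is the supremum of those $\varepsilon$ for which every system (1) satisfying Assumptions 1 and 2, with any $N$ and any norm, is mean square exponentially synchronizing.

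For a Euclidean norm, (2) gives $E\,D(x(1))^2\le(1+\varepsilon)^2(1-g)D(x(0))^2$. Thus $\varepsilon\le g/2$ suffices in that case.

### B. Main Results

**Theorem 5.** Under Assumptions 1 and 2, system (1) is mean square exponentially synchronizing if either
$$\varepsilon\le\exp\Big(-C\sqrt{\chi/g}\;\log(2n)\,\log(2n/g)\Big)\tag{3}$$
or
$$\varepsilon\le\frac{g}{8\cdot17^{\,n+1}}.\tag{4}$$
The constants $K$ and $b$ depend only on $n$, $g$ and $\chi$.

**Theorem 6.** Let $n\ge n_0$ and $n^{-1/60}\le g\le g_0$. There exist a norm on $\mathbb R^n$, a smooth time-invariant map $f$, a graph, a number $w>0$ and a configuration $x^*$ with $D(x^*)>0$ such that:

1. The map $f$ satisfies Assumption 1 with $\varepsilon\le\exp(-c\,g^{-1/2}\log^2n)$.
2. Every choice of link weights in $[w/2,w]$ has weighted degrees at most $1/2$ and algebraic connectivity at least $g$.
3. For every such choice of weights, (1) maps a fixed neighborhood of $x^*$ to $x^*$.

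In particular, the network fails to synchronize for every distribution of weights in this range, including deterministic weights.

**Corollary 7.** For $n\ge n_0$, $n^{-1/60}\le g\le g_0$ and $\chi\ge1$,
$$c\,\frac{\log^2n}{\sqrt g}\ \le\ \log\frac1{\varepsilon^*(n,g,\chi)}\ \le\ C\sqrt\chi\;\frac{\log^2n}{\sqrt g}.$$

*Proof.* Use (3), and use Theorem 6 with deterministic weights. ∎

## III. Size-Independent Sufficient Condition for Synchronization

We attach a radius to each state, so that the dynamics preserves an order. Each agent then dominates a small copy of most of its neighbors. These copies evolve independently of the path along which they travel, which allows a linear mixing estimate to be applied to them.

### A. A Markov Inequality for Cones

**Lemma 8.** Let $\mathcal K\subset\mathbb R^m$ be a closed convex cone, and let $Y=\sum_kp_kX_k$ be a finite convex combination of points of $\mathcal K$. For $s>0$, the indices with $Y-sX_k\notin\mathcal K$ have total weight at most $ms$.

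*Proof.* Consider those indices that also have $p_k>0$. For each, choose a linear functional $\psi_k$ that is nonnegative on $\mathcal K$ and satisfies $\psi_k(Y)<s\psi_k(X_k)$. Since $\psi_k(Y)\ge p_k\psi_k(X_k)>0$, we may normalize $\psi_k(Y)=1$.

The matrix $\big(p_l\psi_k(X_l)\big)_{k,l}$ is nonnegative, has row sums at most $1$, and has rank at most $m$. It therefore has at most $m$ nonzero eigenvalues, all in the closed unit disk, and its trace is at most $m$. Its trace is also at least $\sum_kp_k/s$. ∎

### B. Mixing Along Short Paths

We may assume $\chi\le1/g$. Set
$$\beta=\sqrt{g/\chi},\qquad T=\lceil\beta^{-1}\log(4608\,n)\rceil,\qquad s=\Big(\frac{g^2}{768\,nT}\Big)^2.\tag{5}$$

**Lemma 9.** For $0\le t<T$, let $G_t$ be a matrix determined by $L_0,\dots,L_t$. Suppose that $0\le G_t\le W_t$ entrywise and that $W_t-G_t$ has row sums at most $2ns$. Then there is a random matrix $P$ with the following properties.

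(a) If $P_{ik}\ne0$, there is a sequence $k=k_0,\dots,k_T=i$ such that, for each $t$, either $k_{t+1}=k_t$ or $G_t(k_{t+1},k_t)>0$.

(b) $\sum_k|P_{ik}|\le(3/g)^T$ for every $i$.

(c) $\big(E|(P-\Pi)u|^2\big)^{1/2}\le|u|/(24\sqrt n)$ for every deterministic $u\in\mathbb R^N$.

The proof is in the Appendix.

### C. Proof of the Sufficient Condition

*Proof of Theorem 5 under (3).* Define
$$\Phi(x)=\min_{z\in\mathbb R^n}\Big(N^{-1}\sum_i\|x_i-z\|^2\Big)^{1/2},$$
so that $\Phi\le D\le2\Phi$. Suppose first that $\varepsilon=0$. Then $\Phi$ is nonincreasing along trajectories. We show that
$$E\,\Phi(x(T))^2\le(1-\eta)\,\Phi(x(0))^2,\qquad\eta=\frac{(gs/3)^T}{200}.\tag{6}$$

*Step 1: normalization.* Let $z_0$ be an optimal center for $x(0)$, and put $z_{t+1}=f_t(z_t)$. After subtracting $z_t$ and rescaling, we may assume that $f_t(0)=0$ and that the vector $r=(\|x_i(0)\|)_i$ satisfies $|r|=\Phi(x(0))=1$.

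Put $r(0)=r$ and $r(t+1)=W_tr(t)$. Then $\|x_i(t)\|\le r_i(t)$ and $|r(t)|\le1$, and the mean $\bar r$ is conserved. If $\bar r^2\le1/2$, then (2) gives $E\,\Phi(x(T))^2\le E|r(1)|^2\le1-g/2$, which implies (6). So assume $\bar r^2>1/2$.

*Step 2: the order.* Let $\mathcal K=\{(x,a):\|x\|\le a\}\subset\mathbb R^{n+1}$, and write $X\succeq X'$ if $X-X'\in\mathcal K$. Since $f_t$ is nonexpansive, the map $F_t(x,a)=(f_t(x),a)$ preserves this order. It also fixes $0$. With $X_i(t)=(x_i(t),r_i(t))$ we have
$$X_i(t+1)=F_t(Y_i(t)),\qquad Y_i(t)=\sum_kW_t(i,k)X_k(t).$$

Let $G_t(i,k)=W_t(i,k)$ if $Y_i(t)\succeq sX_k(t)$, and let $G_t(i,k)=0$ otherwise. By Lemma 8, each row loses weight at most $(n+1)s\le2ns$. Let $P$ be given by Lemma 9. Note that $Y_i(t)\succeq sX_i(t)$ always holds, because $W_t(i,i)\ge1/2$.

*Step 3: the copies.* Define $V_k(0)=X_k(0)$ and $V_k(t+1)=F_t(sV_k(t))$. Then $V_k(T)=s^T(v_k,r_k)$ with $\|v_k\|\le r_k$. The vectors $v_k$ do not depend on the links. Induction along the sequence in Lemma 9(a) gives
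$$P_{ik}\ne0\quad\Longrightarrow\quad X_i(T)\succeq s^T(v_k,r_k)\succeq0.\tag{7}$$

By John's theorem [12], there is a Euclidean norm on $\mathbb R^n$ lying between $\|\cdot\|$ and $\sqrt n\,\|\cdot\|$. Apply Lemma 9(c) to $r$ and to each coordinate of $v$ in an orthonormal basis for that norm. The quantity
$$\Delta=|(P-\Pi)r|+\Big(N^{-1}\sum_i\|((P-\Pi)v)_i\|^2\Big)^{1/2}$$
then has mean at most $(1+\sqrt n)/(24\sqrt n)\le1/12$. So $\Delta\le1/6$ with probability at least $1/2$.

*Step 4: duality.* Fix an outcome with $\Delta\le1/6$, and write $\Phi_T=\Phi(x(T))$. Suppose that $\Phi_T\ge0.99$. By the Hahn–Banach theorem there are linear functionals $J_i$, with dual norms $a_i$, such that
$$\sum_iJ_i=0,\qquad|a|=1,\qquad N^{-1}\sum_iJ_i(x_i(T))=\Phi_T.$$
Since $\langle a,r(T)\rangle\ge\Phi_T$, we have $|a-r(T)|^2\le0.02$. Hence the mean $\bar a$ satisfies $\bar a\bar r\ge(\bar r-\sqrt{0.02})\,\bar r\ge1/3$.

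The functional $\psi_i(x,\alpha)=a_i\alpha-J_i(x)$ is nonnegative on $\mathcal K$. By (7) and Lemma 9(b),
$$\frac1N\sum_{i,k}P_{ik}\,\psi_i(v_k,r_k)\le\Big(\frac3{gs}\Big)^T\frac1N\sum_i\psi_i(X_i(T))\le\Big(\frac3{gs}\Big)^T(1-\Phi_T).$$
With $\Pi$ in place of $P$, the left side would equal $\bar a\bar r$, because $\sum_iJ_i=0$. So the left side is at least $\bar a\bar r-\Delta\ge1/6$.

Thus every outcome with $\Delta\le1/6$ has either $\Phi_T<0.99$ or $1-\Phi_T\ge(gs/3)^T/6$. Since $\Phi_T\le1$ always, (6) follows.

*Step 5: iteration.* For $\varepsilon>0$, the states $(1+\varepsilon)^{-t}x(t)$ satisfy (1) with nonexpansive maps. Applying (6) to consecutive blocks of length $T$ gives
$$E\,\Phi(x(t))^2\le(1+\varepsilon)^{2t}(1-\eta)^{\lfloor t/T\rfloor}\,\Phi(x(0))^2.$$
If $\varepsilon\le\eta/(4T)$, Definition 3 holds with $K=5$ and $b=e^{-\eta/(2T)}$. Finally, (5) gives $\log(4T/\eta)\le C\sqrt{\chi/g}\,\log(2n)\log(2n/g)$. ∎

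The proof under (4) is elementary and is given in the Appendix.

## IV. Networks That Fail to Synchronize

### A. Construction of the Network

Let $q$ be the largest power of $2$ with $q^{22}\le n$. With $c_1\le1$ the constant of Lemma 10 below, set
$$\ell=\big\lfloor\sqrt{c_1/g}\big\rfloor,\qquad R=\Big\lfloor\frac{\ell\log q}{40}\Big\rfloor,\qquad\theta=q^{-1/3},\qquad w=\frac1{12q}.$$
Take $g_0=c_1$ and $n_0$ large. Then $1\le\ell\le q^{1/5}$, and both $q$ and $R$ are large.

*The base graph.* The Ramanujan graphs of [13] provide a $6$-regular graph $H_0$ with between $q$ and $Cq$ vertices, algebraic connectivity at least $6-2\sqrt5>1$, and girth at least $0.4\log q$. Replace each edge by a path of length $\ell$ to obtain a graph $H$. Its girth is at least $16R$.

At most $C\ell\,5^{6R/\ell}\le Cq^{0.45}$ edges lie within distance $6R$ of a given edge. We can therefore label the edges greedily with $M\le\sqrt q$ labels so that distinct edges within distance $6R$ have different labels.

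*The nodes.* Let $\Gamma$ be the additive group $(\mathbb F_q^2)^M$, which has characteristic $2$. A node is a pair $(h,\omega)\in V(H)\times\Gamma$. We call $h$ its *head*, and we call $\omega_m\in\mathbb F_q^2$ the value of its *lamp* $m$. The lamp of an edge of $H$ is the one given by its label.

*The links.* Give each edge $e$ of $H$ an orientation and a shift $\nu(e)\in\Gamma$. Suppose that $e$ goes from $h$ to $h'$ and has label $m$. Join $(h,\omega)$ to $(h',\omega')$ when both of the following hold:

- $\omega'$ and $\omega+\nu(e)$ coincide outside lamp $m$.
- The values $\omega_m=(a,b)$ and $\omega'_m=(a',b')$ satisfy
$$b+b'=aa'+p(a)+p(a'),\tag{8}$$
where the coefficients of $p(X)=\sum_{k=2}^{2M-1}p_kX^k$ list the values of the other lamps of $\omega$.

A node with head $h$ or $h'$ has $q$ neighbors across $e$. Their values at lamp $m$ form the graph of a polynomial of degree less than $2M$, and this polynomial determines the node. Hence:

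**(N)** The $q$ neighbors of a node across $e$ have distinct values at the lamp of $e$. Two different nodes with the same head have fewer than $2M$ of these values in common.

Call $W=I-L$ *admissible* if $L$ is the Laplacian of this network with all link weights in $[w/2,w]$. Its weighted degrees are at most $6qw=1/2$.

**Lemma 10.** The shifts can be chosen so that every admissible weighting has algebraic connectivity at least $c_1/\ell^2$.

The proof is in the Appendix. We fix such shifts.

### B. A Distance That Averaging Barely Contracts

Let $i=(h,\omega)$ and $j=(h',\omega')$ have heads within distance $2R$. Lamp $m$ *disagrees* for $(i,j)$ if $\omega_m+\omega'_m$ differs from the sum of $\nu(e)_m$ along the geodesic from $h$ to $h'$. Moving one node along a link across $e$ can change the status only of the lamp of $e$.

For a set $S$ of at most two lamps, an *$S$-cover* is a subset of $V(H)$ that contains both heads and, for each disagreeing $m\in S$, both ends of some edge labelled $m$. Let $\rho_S(i,j)$ be the least diameter of an $S$-cover, truncated at $R$. It equals $R$ whenever the heads are at distance at least $R$. Define
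$$\rho=\max_{|S|\le2}\rho_S,\qquad d(i,j)=2\big(1-\theta^{\rho(i,j)}\big).$$
For $i\ne j$ we have $\rho(i,j)\ge1$, so $d(i,j)\ge2(1-\theta)\ge1$.

A vertex of $H$ is *marked* for $(i,j)$ if it is one of their heads or an end of an edge whose lamp disagrees. We need two properties.

**(P1)** Moving one node along a link changes $\rho_S$ by at most $1$. Indeed, adding the new head to a cover gives a cover for the new pair.

**(P2)** If two marked vertices $u,v$ lie within distance $R+1$ of a head, then $\rho\ge\min(R,\operatorname{dist}(u,v))$. To see this, let $S$ consist of the at most two lamps that mark them. Nearby edges have different labels, so every $S$-cover of diameter less than $R$ contains $u$ and $v$.

The states will take values in copies of the *book*
$$\mathcal B=\{(a,\,b\,\mathbf e_c):a\in\mathbb R,\ b\ge0,\ c\in\mathbb F_q^2\}\subset\mathbb R^{1+q^2}.$$
Here the $\mathbf e_c$ are the coordinate vectors of $\mathbb R^{q^2}$, and $\mathcal B$ carries the $\ell_1$ distance.

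**Lemma 11.** There is a family of at most $q^{20}/2$ maps $\varphi$ from the nodes to $\mathcal B$ with the following properties.

(a) Every $\varphi$ satisfies $\|\varphi(k)-\varphi(l)\|_1\le d(k,l)$ for all nodes $k,l$.

(b) For every $i\ne j$, some $\varphi$ satisfies
$$\|(W\varphi)_i-(W'\varphi)_j\|_1\ge d(i,j)-2\theta^{R-2}$$
for all admissible $W$ and $W'$.

*Proof.* Fix $i\ne j$ with heads $h,h'$. Put $r=\rho(i,j)$ and choose $S$ with $\rho_S(i,j)=r$.

*Types.* If $r<R$, a minimal cover contains vertices $u,v$ at distance $r$, each of which is a head or is marked by a lamp in $S$. Call them the *ends*. Choose them by a rule that depends only on $S$, the heads, and the values of the lamps in $S$.

The *watched* lamps are those in $S$ and, if $r<R$, the lamps of the first and last edges of the geodesic $[u,v]$. The *type* of $(i,j)$ consists of $S$, both heads, and the values of the watched lamps at $i$ and at $j$. The number of types is at most
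$$(M+1)^2\,|V(H)|^2\,q^{16}\le Cq^{19.4}\le q^{20}/2 .$$
We construct one map for each type.

Let $\mathcal I$ be the set of nodes with the same head and watched values as $i$. Let $\mathcal A$ consist of $\mathcal I$ and its neighbors. Define $\mathcal I'$ and $\mathcal A'$ from $j$ in the same way. Every pair in $\mathcal I\times\mathcal I'$ has $\rho_S=r$. By (P1),
$$\rho(k,l)\ge r-2\qquad(k\in\mathcal A,\ l\in\mathcal A').\tag{9}$$

*Effect of one step when $r<R$.* If $h$ is an end, call $k\in\mathcal A$ *inward* when its head has moved from $h$ along $[u,v]$, and *outward* when it has moved along any other edge. If $h$ is not an end, no node of $\mathcal A$ is inward or outward. Use the same terms for $\mathcal A'$ and $h'$.

Regard $(k,l)\in\mathcal A\times\mathcal A'$ as obtained from a pair in $\mathcal I\times\mathcal I'$, with each node making at most one move. There are three possibilities at an end $u$.

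- The end $u$ is not a head. Then it lies on an edge with a disagreeing lamp. Either a node crosses that edge and lands on $u$, or the lamp still disagrees. So $u$ stays marked.
- A node with head $u$ stays or moves outward. Its new head is then marked.
- All nodes with head $u$ move inward, across an edge $e$. Then $u$ stays marked unless no node lands on $u$ and the lamp of $e$ agrees for $(k,l)$. In this exceptional case we call $u$ *lost*.

An outward move extends the geodesic $[u,v]$, because the girth is large. By (P2),
$$\text{if no end is lost, then }\rho(k,l)\ge r,\text{ and }\rho(k,l)\ge r+1\text{ when }k\text{ or }l\text{ is outward.}\tag{10}$$
If $h$ is an end, the outward neighbors of $i$ have total weight at least $qw/2=1/24$. The same holds for $h'$ and $j$.

*Case 1: $r=R$, or $r<R$ and the two heads are not at the same end.* If $r=R$, call a node of $\mathcal A$ or $\mathcal A'$ *bad* when its head has moved. If $r<R$, call $k\in\mathcal A$ bad when it is inward and the lamp of the edge just crossed agrees for $(k,j)$. Define bad nodes of $\mathcal A'$ symmetrically. These notions depend only on the type.

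For $r<R$, (N) shows that each of $i,j$ has at most one bad neighbor. Moreover, an end can be lost only if $k$ or $l$ is bad. Indeed, if the end $h$ is lost, then $l$ did not cross the same edge, since it would have landed on $h$. So that lamp has the same status for $(k,l)$ as for $(k,j)$.

On $\mathcal A$ define
$$\alpha(k)=\begin{cases}2\theta^{r-2},&k\text{ bad},\\ \theta^{r+1},&k\text{ outward},\\ \theta^r,&\text{otherwise},\end{cases}$$
and define $\alpha'$ on $\mathcal A'$ likewise. By (9) and (10),
$$\alpha(k)+\alpha'(l)\ge2\theta^{\rho(k,l)}.\tag{11}$$
When $r=R$, this also uses that a pair with no bad node lies in $\mathcal I\times\mathcal I'$.

Let $\varphi$ have first coordinate $(1-\alpha)_+\mathbf 1_{\mathcal A}-(1-\alpha')_+\mathbf 1_{\mathcal A'}$ and all other coordinates zero. We identify $\varphi$ with this coordinate. Taking $k=l$ in (11) shows that the two terms have disjoint supports. Property (a) follows from (11) for values of opposite signs, and from $d\ge1$ otherwise.

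Each value of $\alpha$ is either less than $1$ or at least $2$. Hence $\varphi\ge1-\alpha$ on $\mathcal A$, and likewise $\varphi\le\alpha'-1$ on $\mathcal A'$. If $r<R$ and $h$ is an end, then, since $1/q=\theta^3$,
$$(W\alpha)_i\le\theta^r-\frac{\theta^r(1-\theta)}{24}+\frac{2\theta^{r-2}}{12q}\le\theta^r .$$
If $r<R$ and $h$ is not an end, then $(W\alpha)_i=\theta^r$. If $r=R$, then $(W\alpha)_i\le\theta^R+\theta^{R-2}$. The same bounds hold for $(W'\alpha')_j$, which proves (b).

*Case 2: $r<R$ and $h=h'=u$, after renaming the ends if necessary.* Let $e$ be the first edge of $[u,v]$. For an inward node $k$, let $c(k)$ be its value at the lamp of $e$. Put $\tau=\theta^{r-1}(1-\theta)$ and define
$$\varphi(k)=\begin{cases}\big(\pm(1-\theta^{r-1}),\ \tau\mathbf e_{c(k)}\big),&k\text{ inward},\\ \big(\pm(1-\theta^{r+1}),\ 0\big),&k\text{ outward},\\ \big(\pm(1-\theta^{r}),\ 0\big),&k\text{ has head }u.\end{cases}$$
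The sign is $+$ on $\mathcal A$ and $-$ on $\mathcal A'$, and $\varphi=0$ elsewhere. Outward nodes have norm $1-\theta^{r+1}$. The other nodes of $\mathcal A\cup\mathcal A'$ have norm $1-\theta^r$.

The end $v$ is never lost. The end $u$ is lost exactly when $k$ and $l$ are inward and $c(k)=c(l)$. In that case (P2) still gives $\rho(k,l)\ge r-1$. In particular, a node of $\mathcal A\cap\mathcal A'$ must be inward with $r=1$. The sign is then irrelevant, so $\varphi$ is well defined.

To verify (a), consider distinct nodes.

- If they lie on opposite sides and $u$ is not lost, use (10) and the triangle inequality. If $u$ is lost, their distance is $2(1-\theta^{r-1})\le d(k,l)$.
- If they lie on the same side, their distance is at most $2(1-\theta)$, except when one is inward and the other outward. It is then $2\tau+\theta\tau\le2(1-\theta^2)$, and $\rho\ge2$ because their heads are at distance $2$.
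- If one lies outside $\mathcal A\cup\mathcal A'$, their distance is at most $1$.

For (b), put $y=(W\varphi)_i$ and $y'=(W'\varphi)_j$. There is no cancellation within either average, so both norms are at least $1-\theta^r+\theta\tau/24$. The first coordinates of $y$ and $y'$ have opposite signs. By (N), their other coordinates lie in $[0,\tau w]$, and fewer than $2M$ of them are nonzero in both vectors. Hence
$$\|y-y'\|_1\ge2(1-\theta^r)+\frac{\theta\tau}{12}-\frac{4M\tau}{12q}\ge d(i,j),$$
because $4M/q\le4q^{-1/2}\le\theta$. ∎

### C. Construction of the Agent

The next lemma says that the book is an injective metric space in the sense of [14]. A direct proof is in the Appendix.

**Lemma 12.** Every bounded Lipschitz map from a nonempty subset of a metric space into $\mathcal B$ extends to the whole space with the same Lipschitz constant.

*Proof of Theorem 6.* Let $x_i^*$ be the list of the vectors $\varphi(i)$ from Lemma 11. It has at most $q^{22}\le n$ coordinates, and we fill the remaining ones with a zero block. Give $\mathbb R^n$ the maximum of the $\ell_1$ norms of the blocks. Then $\|x_i^*-x_j^*\|\le d(i,j)$.

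Let $\mathcal Y_i=\{(Wx^*)_i:W\text{ admissible}\}$. By Lemma 11(b) and $d\ge1$,
$$\operatorname{dist}(\mathcal Y_i,\mathcal Y_j)\ge(1-2\theta^{R-2})\,d(i,j)\qquad(i\ne j).$$
In particular $D(x^*)>0$.

Put $\varepsilon=4\theta^{R-2}$. For small $\delta>0$, the map sending the $2\delta$-neighborhood of each $\mathcal Y_i$ to $x_i^*$ is well defined and $(1+\varepsilon)$-Lipschitz. Extend it to $\mathbb R^n$ block by block using Lemma 12. Then convolve with a smooth probability density supported in the ball of radius $\delta$.

The resulting map $f$ is smooth and $(1+\varepsilon)$-Lipschitz, and it equals $x_i^*$ on the $\delta$-neighborhood of $\mathcal Y_i$. This proves item 3. Item 2 follows from Lemma 10, since $c_1/\ell^2\ge g$. For item 1,
$$\log(1/\varepsilon)=\tfrac13(R-2)\log q-\log4\ \ge\ c\,g^{-1/2}\log^2n .\qquad∎$$

The construction also applies to the continuous-time setting of [6]. The logarithmic Lipschitz constant of a vector field $F$ is $\lim_{h\downarrow0}(\operatorname{Lip}(\mathrm{id}+hF)-1)/h$.

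**Corollary 13.** For all large $n$, there are a norm on $\mathbb R^n$, a smooth globally Lipschitz vector field $F$ with logarithmic Lipschitz constant at most some $\varepsilon>0$, and a deterministic Laplacian $L$ with $\lambda_2\ge\exp(n^{1/120})\,\varepsilon$, such that $\dot x_i=F(x_i)-(Lx)_i$ has a nonsynchronous equilibrium.

*Proof.* Take $g=n^{-1/60}$, all weights equal to $w$, and $\varepsilon=4\theta^{R-2}$. The bound on $\lambda_2$ follows from Theorem 6.

Dividing all weights by $\kappa\ge1$ divides every gain and loss in the proof of Lemma 11(b) by $\kappa$. Put
$$y=(I+L/\kappa)^{-1}x^*=(I-L/\kappa)x^*+O(\kappa^{-2}).$$
For large $\kappa$ we obtain $\|y_i-y_j\|\ge(1-3\theta^{R-2}/\kappa)\,d(i,j)$. As above, there is a smooth $(1+\varepsilon/\kappa)$-Lipschitz map $f$ with $f(y_i)=x_i^*$. The field $F=\kappa(f-\mathrm{id})$ has logarithmic Lipschitz constant at most $\varepsilon$, and $F(y_i)=(Ly)_i$. ∎

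## V. Interpretation of the Margin

### A. Significance of the Coefficient of Dispersion

Suppose that the links are pairwise uncorrelated, with means $\mu_e$, variances $\sigma_e^2$ and CoD $\gamma_e=\sigma_e^2/\mu_e$. Let $b_e$ be the incidence vector of link $e$, and let $R_e^{\rm eff}=b_e^\top L^+b_e$ be its effective resistance. Then
$$E[L_tL^+L_t]=L+\sum_e\sigma_e^2R_e^{\rm eff}\,b_eb_e^\top .$$
So one may take $\chi=1+\max_e\gamma_eR_e^{\rm eff}$. The CoD measures the intensity of the uncertainty, and the resistance accounts for its location.

Since $\mu_eR^{\rm eff}_e\le1$, links that operate independently with probability at least $p$ allow $\chi=1/p$. At a fixed failure probability, the exponent guaranteed by (3) therefore has the same order as for reliable links.

### B. Significance of the Laplacian Eigenvalues

For deterministic links with largest weighted degree $1/2$, we have $1/2\le\lambda_N\le1$. Thus $1/\lambda_2$ is the eigenratio $\lambda_N/\lambda_2$ up to a factor of two. The Euclidean margin decays like the inverse of this ratio. In the range of Corollary 7, the worst-case margin over all norms decays exponentially in its square root.

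In Theorem 6, $(1+\varepsilon)(1-\lambda)<1$ for all $\lambda\in[\lambda_2,\lambda_N]$. With deterministic weights, all the representative systems $\zeta\mapsto f((1-\lambda)\zeta)$ are therefore contractions in one common norm, and every synchronous solution is transversally linearly stable. The network nevertheless has an attracting nonsynchronous equilibrium. This does not conflict with [3], whose condition requires a quadratic certificate. It shows that the reduction to a representative system can fail without one.

## VI. Conclusions

For agents that average their full states over symmetric nonnegative random links, every norm admits a synchronization condition independent of network size. For bounded dispersion, large $n$ and $n^{-1/60}\le g\le g_0$, the best such condition tolerates an instability of $\exp(-\Theta(g^{-1/2}\log^2n))$.

Three questions remain. We have not shown that the factor $\sqrt\chi$ is necessary. For $g<n^{-1/60}$, the bounds (3) and (4) hold but are not shown to be sharp. Finally, the sufficient condition does not cover coupling through a general output matrix.

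## Appendix

### Proof of Lemma 9

We use a discrete form of the accelerated iteration in [9]. Starting from $u_0=z_0=u$, put
$$y_t=\frac{u_t+\beta z_t}{1+\beta},\qquad u_{t+1}=G_ty_t,\qquad z_{t+1}=(1-\beta)z_t+\beta y_t-\frac\beta g(I-G_t)y_t .$$
Define $P$ by $Pu=u_T$. Property (a) follows by induction. Each step multiplies the largest absolute row sum by at most $1+2\beta/g\le3/g$, which gives (b).

*The ideal iteration.* For (c), first replace $G_t$ by $W_t$. This iteration preserves both the constant and the mean-zero subspaces. On the first it acts by a stochastic $2\times2$ matrix. On the second, consider
$$\Psi=|u|^2+g\langle z,L^+z\rangle,\qquad g(|u|^2+|z|^2)\le\Psi\le|u|^2+|z|^2 .$$
Drop the time index and put $\zeta=(1-\beta)z+\beta y$, so that $\beta\zeta=y-(1-\beta)u$. By (2), Assumption 2 and $\beta^2\chi=g$, the conditional mean of the next value of $\Psi$ is at most
$$|y|^2+g\langle\zeta,L^+\zeta\rangle-2\beta\langle\zeta,y\rangle .$$
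The second term is at most $(1-\beta)g\langle z,L^+z\rangle+\beta|y|^2$, by convexity. The third is at most $-2|y|^2+(1-\beta)(|u|^2+|y|^2)$. The total is therefore at most $(1-\beta)\Psi$.

Two consequences follow. The ideal $u_T$ has root mean square distance at most $\sqrt2e^{-\beta T/2}|u|\le|u|/(48\sqrt n)$ from $\Pi u$. Also, any string of ideal steps has root mean square gain at most $\Lambda=\sqrt{2/g}$ on a pair $Z=(u,z)$ that is independent of those steps.

*The perturbation.* The nonnegative matrix $W_t-G_t$ has row sums at most $2ns$ and column sums at most $1$. Its norm is thus at most $\sqrt{2ns}$. So the true step differs from the ideal step by a vector of norm at most $\delta|Z_t|$, where $\delta=(2/g)\sqrt{2ns}$. This vector is independent of all later links.

Let $e_t$ be the root mean square difference between the true and ideal pairs. Variation of constants gives
$$e_t\le\Lambda\delta\sum_{t'<t}\big(\Lambda|Z_0|+e_{t'}\big).$$
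Since $\Lambda\delta T\le1/2$, we obtain $e_T\le2\sqrt2\,\Lambda^2\delta T|u|=|u|/(48\sqrt n)$. Adding the two errors proves (c). ∎

### Proof of Theorem 5 under (4)

Let $\mathsf d=(\|x_i-x_j\|)_{ij}$. Use the normalized Frobenius norm, so that $|\mathsf d|=D(x)$. Let $m$ and $V$ be the mean and variance of the entries of $\mathsf d$.

Some ball of radius $2m$ contains at least half of the points. By the volume bound, it is covered by $17^n$ balls of radius $m/4$. So a fraction at least $17^{-n}/4$ of the entries of $\mathsf d$ are at most $m/2$. Hence $V\ge17^{-n}m^2/16$, and
$$|\mathsf d|^2=m^2+V\le17^{n+1}V.$$
Since $\mathsf d$ is symmetric, we also have $V=|\mathsf d-\Pi\mathsf d\Pi|^2\le2|(I-\Pi)\mathsf d|^2$.

The next distance matrix is entrywise at most $(1+\varepsilon)W_t\mathsf dW_t$, and $|W_t\mathsf dW_t|\le|W_t\mathsf d|$. Applying (2) to each column gives
$$E\,D(x(1))^2\le(1+\varepsilon)^2\Big(1-\frac g{2\cdot17^{n+1}}\Big)D(x(0))^2 .$$
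Under (4), the factor is at most $\exp\big(-g/(4\cdot17^{n+1})\big)$. ∎

### Proof of Lemma 10

By monotonicity of the Laplacian in its weights, it suffices to take all weights equal to $1/(24q)$.

*Reduction to signed forms.* The substitutions $b\mapsto b+p(a)$ and $b'\mapsto b'+p(a')$ turn (8) into $b+b'=aa'$. The biadjacency matrix $\mathsf B$ of this relation satisfies
$$\mathsf B\mathsf B^\top=qI+(\mathsf J-I)\otimes\mathsf J,$$
where $\mathsf J$ is the $q\times q$ all-ones matrix. So $\mathsf B/q$ is within $q^{-1/2}$ of uniform averaging in operator norm. Replacing (8) by uniform resampling of the lamp therefore changes the Laplacian by at most $q^{-1/2}/4$ in norm.

The modified Laplacian is invariant under translations by $\Gamma$. It decomposes over the characters $\xi:\Gamma\to\{\pm1\}$. Consider a function $\phi(h)\xi(\omega)$. Up to the factor $1/24$, an edge $e=\{h,h'\}$ contributes $(\phi(h)-\xi(\nu(e))\phi(h'))^2$ to the quadratic form if $\xi$ is trivial on the lamp of $e$. Otherwise it contributes $\phi(h)^2+\phi(h')^2$. The form is thus at least $\mathcal E_\xi(\phi)/48$, where
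$$\mathcal E_\xi(\phi)=\sum_{e=\{h,h'\}}\big(\phi(h)-\xi(\nu(e))\phi(h')\big)^2 .$$
Multiplying signs along the subdivided paths gives a signing of $H_0$. Its form satisfies $\mathcal E^0_\xi\le\ell\,\mathcal E_\xi$ by the Cauchy–Schwarz inequality.

*Choice of shifts.* Choose the shifts independently and uniformly, and let $N_0=|V(H_0)|\ge q$. For nontrivial $\xi$, the signs on the $3N_0$ edges of $H_0$ are independent and uniform.

Say that a vertex signing violates an edge if the product of its two vertex signs differs from the edge sign. By Hoeffding's inequality, a given vertex signing violates fewer than $0.3N_0$ edges with probability at most $e^{-0.96N_0}$. For large $q$ we have $q^{2M}2^{N_0}e^{-0.96N_0}<1$. So we can fix shifts for which every vertex signing violates at least $0.3N_0$ edges, for every nontrivial $\xi$.

*Poincaré inequality.* Let $\xi$ be nontrivial. Let $\mu$ be the mean of $|\phi|$ on $H_0$, and put $\phi_0=\mu\operatorname{sgn}\phi$, with $\operatorname{sgn}0=1$. The connectivity of $H_0$, applied to $|\phi|$, gives $\sum_{H_0}(\phi-\phi_0)^2\le\mathcal E^0_\xi(\phi)$. Hence
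$$\sum_{H_0}\phi_0^2\le\mathcal E^0_\xi(\phi_0)\le2\mathcal E^0_\xi(\phi)+24\sum_{H_0}(\phi-\phi_0)^2\le26\,\mathcal E^0_\xi(\phi).$$
It follows that $\sum_{H_0}\phi^2\le54\,\mathcal E^0_\xi(\phi)$. For trivial $\xi$, the same bound holds after subtracting the mean over $H_0$.

Summing along the subdivided paths now gives
$$\sum_H\phi^2\le C\ell\sum_{H_0}\phi^2+C\ell^2\mathcal E_\xi(\phi)\le C'\ell^2\mathcal E_\xi(\phi)$$
with $C'$ absolute. The algebraic connectivity is therefore at least $1/(48C'\ell^2)-q^{-1/2}/4$. Since $\ell\le q^{1/5}$, this is at least $c_1/\ell^2$ for large $q$. ∎

### Proof of Lemma 12

Scale the metric so that the Lipschitz constant is $1$, and write the map as $y\mapsto(a_y,b_y\mathbf e_{c_y})$. For each index $c$ that occurs, define the $1$-Lipschitz functions
$$U_c(z)=\inf_{y:\,c_y=c}\big(a_y-b_y+\operatorname{dist}(z,y)\big),\qquad V_c(z)=\sup_{y:\,c_y=c}\big(a_y+b_y-\operatorname{dist}(z,y)\big).$$
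The Lipschitz condition gives $V_c\le U_{c'}$ whenever $c\ne c'$.

Put $U=\min_cU_c$ and $V=\max_cV_c$. Where $V>U$, both extrema are attained at the same unique index $c(z)$. Define
$$z\mapsto\Big(\frac{U+V}2,\ \frac{(V-U)_+}2\,\mathbf e_{c(z)}\Big).$$
The functions $a\pm b$ are $1$-Lipschitz on $\mathcal B$. So $U(y)=a_y-b_y$ and $V(y)=a_y+b_y$ on the original domain, both attained at $c_y$, and the formula extends the given map.

If the images of $z$ and $z'$ lie in a common half-plane of $\mathcal B$, their distance is at most
$$\max\big(|U(z)-U(z')|,\ |V(z)-V(z')|\big)\le\operatorname{dist}(z,z').$$
Otherwise they have indices $c\ne c'$, and their distance is the larger of $V_c(z)-U_{c'}(z')$ and $V_{c'}(z')-U_c(z)$. The first is at most $U_{c'}(z)-U_{c'}(z')\le\operatorname{dist}(z,z')$, and the second is bounded in the same way. ∎
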